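\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}[1]{\mathbf{Pr}\left[#1\right]}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\hbmu}{\hat{\bmu}}
\newcommand{\hbnu}{\hat{\bnu}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\veps}{\varepsilon}
\newcommand{\XCSBM}{\text{XOR-CSBM}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Effects of Graph Convolutions on a Single Neuron}
\author{Claude}
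\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Graph convolutions allow a neural network to classify nodes whose features are too noisy to be classified one at a time. Baranwal, Fountoulakis and Jagannath quantified this for an XOR Gaussian mixture coupled with a stochastic block model on $n$ nodes. In their main theorem, one convolution divides the required distance between the means by the fourth root of the expected degree, and two convolutions divide it by $\sqrt[4]{n}$. We give a short, self-contained proof of this theorem. First, we replace the Bayes-optimal networks of the original proof by a single ReLU neuron, so that everything after the first layer is linear. Second, we treat one and two convolutions in a single argument whose only tools are two elementary Chernoff bounds. Finally, we make explicit two conditions that the original statement leaves implicit, and show that it is false if either is omitted.
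\end{abstract}

\section{Introduction}
In node classification, a learner sees a feature vector for every node, together with a graph whose edges are correlated with the labels. A graph convolution~\cite{KW} uses the graph by averaging over neighbours. The main theorem of Baranwal, Fountoulakis and Jagannath~\cite[Theorem~2]{BFJ} measures the resulting gain when the two classes form an XOR pattern. It gives thresholds for perfect classification with one and two convolutions, and a formula for the loss.

Their proof starts from networks that solve XOR optimally without the graph, and follows what convolutions do to them. Our starting point is that the network does not need to solve XOR. Averaging removes the variation within a class, so it is enough for the first layer to give the two classes different \emph{means}. A single neuron does this, although it treats both clusters of one class, and one cluster of the other, as having no signal.

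\paragraph{Related work.}
The contextual stochastic block model is studied in~\cite{DSMM}, and graph convolutions for one-layer networks on it in~\cite{BFJ21}. The closest work is~\cite{BFJ} itself (see also the thesis~\cite{thesis}), and we know of no other proof of its main theorem. We keep two of its ideas: the output is split into signal and feature noise given the graph, and the noise after two convolutions is controlled through common neighbours.

Later work treats more convolutions in linear models. The authors of~\cite{WCWJ} estimate means and variances after repeated convolutions, and those of~\cite{VA} bound the signal-to-noise ratio of polynomial networks. Exact classification for convolutions with the principal component removed is proved in~\cite{WBF,CLQH}. These last two results reach logarithmic depth, but they concern different operators and use high-moment walk counts.

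We view the labels of a node's neighbours as independent noisy copies of its own label. This is the broadcast description familiar from sparse block models~\cite{MNS,B26}. In~\cite{MLST}, such independence is assumed and combined with Hoeffding's inequality to study one convolution. The Chernoff and symmetrization arguments below are textbook material~\cite[Chapter~2]{V}.

\paragraph{Our contributions.}
The proof is simpler than that of~\cite{BFJ} in three ways.
\begin{enumerate}
\item The network has width one, and all its ReLUs after the first act as the identity. This removes the Bayes classifier, its two realizations as a network, and the seven separate computations for the placements of the convolutions.
\item We use only a crude lower bound on degrees and a crude upper bound on common neighbours. We need no asymptotics for either, no class sizes, and no Gaussian concentration theorem for Lipschitz functions. Both parts of the theorem come from the same estimate.
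\item The strength of the signal follows from the identity $|x+m|+|x-m|=2\max\{m,|x|\}$. This replaces an error-function formula and its series expansion. It also covers distances of the order of the noise or larger, for which~\cite{BFJ} omits the details.
\end{enumerate}
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:results} states the results. Complete proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Description of the data model}
We use the model of~\cite{BFJ}. Let $\bmu,\bnu\in\R^d$ be orthogonal vectors with the same norm $m>0$, and let $\sigma>0$. For $i\in[n]$, draw $\veps_i,\eta_i\sim\mathrm{Ber}(1/2)$ and $\mathbf g_i\sim\mathcal N(0,\mathbf I_d)$, all independently. Node $i$ has label $s_i=2\veps_i-1$ and features
\[
\bX_i=(2\eta_i-1)\big((1-\veps_i)\bmu+\veps_i\bnu\big)+\sigma\mathbf g_i .
\]
The adjacency matrix $\bA=(a_{ij})$ is symmetric, with $a_{ii}=1$.\footnote{The proof is unchanged if each self-loop is instead present independently with probability $p$.} Given the labels and features, the entries $a_{ij}$ with $i<j$ are independent, with law $\mathrm{Ber}(p)$ if $s_i=s_j$ and $\mathrm{Ber}(q)$ otherwise. We write $(\bA,\bX)\sim\XCSBM(n,d,\bmu,\bnu,\sigma^2,p,q)$, and set
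\[
\gamma=\|\bmu-\bnu\|_2=\sqrt2\,m,\qquad \Delta=\frac{n(p+q)}2,\qquad \lambda=\frac{p-q}{p+q},\qquad \Gamma=|\lambda| .
\]
Let $N_i=\{j: a_{ij}=1\}$ and $\deg(i)=|N_i|$, and let $\bD$ be the diagonal matrix of degrees. A graph convolution is multiplication by $\bP=\bD^{-1}\bA$. Each row of $\bP$, and of $\bP^2$, is a probability vector.

\subsection{Network architecture}
Write $[x]_+=\max\{x,0\}$. An $L$-layer network with $k_l$ convolutions in layer $l$ computes
\[
\bH^{(0)}=\bX,\qquad f^{(l)}=\bP^{k_l}\bH^{(l-1)}\bW^{(l)}+\mathbf b^{(l)},\qquad \bH^{(l)}=[f^{(l)}]_+ ,
\]
where the bias is the same for all nodes. It predicts by applying the sigmoid to $f=f^{(L)}\in\R^n$. Thus node $i$ is classified correctly if its \emph{margin} $s_if_i$ is positive, and the cross-entropy loss of the parameters $\theta=(\bW^{(l)},\mathbf b^{(l)})_{l\in[L]}$ is
\[
\ell_\theta(\bA,\bX)=\frac1n\sum_{i\in[n]}\log\big(1+e^{-s_if_i}\big).
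\]
As in~\cite{BFJ}, the constraint set $\mathcal C$ requires $\|\bW^{(1)}\|_2\le R$ and $\|\bW^{(l)}\|_2\le1$ for $l>1$. A \emph{placement} of $k$ convolutions is a choice with $k_1=0$ and $k_2+\dots+k_L=k$.

\section{Results}\label{sec:results}
\subsection{Improvement through graph convolutions}
The following is the main theorem of~\cite{BFJ}, where it is stated for $L\in\{2,3\}$ and with the density assumptions imposed on both $p$ and $q$.

\begin{theorem}\label{thm:main}
Let $(\bA,\bX)\sim\XCSBM(n,d,\bmu,\bnu,\sigma^2,p,q)$ with $\Gamma=\Omega(1)$. Suppose that either
\begin{itemize}
\item $k=1$, \ $p+q=\Omega\big(\frac{\log^2n}{n}\big)$ \ and \ $\gamma=\Omega\Big(\frac{\sigma\sqrt{\log n}}{\sqrt[4]{n(p+q)}}\Big)$, \ or
\item $k=2$, \ $p+q=\Omega\big(\frac{\log n}{\sqrt n}\big)$ \ and \ $\gamma=\Omega\Big(\frac{\sigma\sqrt{\log n}}{\sqrt[4]{n}}\Big)$.
\end{itemize}
Then for every $L\ge2$ there is an $L$-layer network $\theta\in\mathcal C$ with the following property. For any $c>0$, with probability at least $1-O(n^{-c})$, every placement of $k$ convolutions classifies all nodes correctly and gives the loss
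\[
\ell_\theta(\bA,\bX)=C'\exp\Big(-R\kappa\,\Gamma^k\big(1\pm O(\sqrt{c/\log n})\big)\Big),\qquad C'\in[1/2,1].
\]
Here $\kappa=\Theta\big(\gamma^2/(\sigma+\gamma)\big)$. When $\gamma=O(\sigma)$, one can take $\kappa=C\gamma^2/\sigma$ for a constant $C>0$.
\end{theorem}

The statement in~\cite{BFJ} does not display the condition $\Gamma=\Omega(1)$, and it writes $C\gamma^2/\sigma$ for every $\gamma$. Its proof, however, treats $\Gamma$ as a constant when comparing signal with noise, and derives the loss only for $\gamma=o(\sigma)$. Some such conditions are unavoidable. Perfect classification can be impossible when $p=q$, and for large $\gamma/\sigma$ no network in $\mathcal C$ attains the exponent $C\gamma^2/\sigma$ (see Appendix~\ref{sec:needed}).\footnote{We follow the April 2022 version of~\cite{BFJ}. As we recall it, the conference version already phrases its hypotheses through $\Gamma$ and the exact mean of the score, so we claim no priority for these corrections.} The relative error carries an implicit constant, as it does in the proof in~\cite{BFJ}. Ours is uniform over $c\ge1$.

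\subsection{Placement of graph convolutions}
We now describe the network. Let $\hbnu=\bnu/m$. Define the neuron $u\in\R^n$ and the numbers $b$ and $\zeta$ by
\[
u_i=[\inner{\bX_i,\hbnu}]_+,\qquad \E[u_i\mid s_i]=b+\zeta s_i .
\]
Choose $\xi\in\{\pm1\}$ with $\xi\lambda^k=\Gamma^k$, and take
\begin{equation}\label{eq:net}
\bW^{(1)}=R\hbnu,\qquad \bW^{(l)}=1\ \ (1<l<L),\qquad \bW^{(L)}=\xi,\qquad \mathbf b^{(L)}=-\xi Rb,
\end{equation}
with all other biases zero. These parameters lie in $\mathcal C$. Since $u$ and $\bP$ have nonnegative entries, the ReLUs in layers $2,\dots,L-1$ do nothing. Since $\bP\one=\one$, every depth and every placement give the same output,
\begin{equation}\label{eq:out}
f=\xi R\,\bP^k(u-b\one).
\end{equation}
Theorem~\ref{thm:main} follows from the next estimate for this output, which assumes nothing about $\Gamma$ or $\gamma$.

\begin{theorem}\label{thm:margin}
Let $k\in\{1,2\}$, $t\ge1$ and $\Delta\ge6t$. Put $v_1=1/\Delta$ and $v_2=1/n+t/\Delta^2$. With probability at least $1-2n^2e^{-t}$, the output~\eqref{eq:out} satisfies
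\[
\Big|\frac{s_if_i}{R}-\zeta\Gamma^k\Big|\le20\,\zeta\sqrt{t/\Delta}+24(\sigma+\gamma)\sqrt{tv_k}\qquad\text{for all }i\in[n].
\]
\end{theorem}

The estimate for two convolutions holds on graphs much sparser than those of Theorem~\ref{thm:main}, where common-neighbour counts no longer concentrate. It also covers the networks used in~\cite{BFJ}. Their score $|\inner{\mathbf x,\hbnu}|-|\inner{\mathbf x,\hbmu}|$ is a signed sum of four neurons, in the directions $\pm\hbnu$ and $\pm\hbmu$. By the symmetry of the model, Theorem~\ref{thm:margin} applies to each of them, and the four biases cancel.

\subsection{Proof sketch}
Write $u-b\one=\zeta s+z$, where the coordinates of $z$ are independent and centred given the labels. The neighbours of node $i$ have independent labels with mean $\lambda s_i$, so $\bP s$ is uniformly close to $\lambda s$. Averaging cannot increase a uniform error, so $\bP^2s$ is uniformly close to $\lambda^2s$. The noise $(\bP^kz)_i$ is controlled by the Euclidean norm of row $i$ of $\bP^k$. That row is a probability vector, so an upper bound on its entries suffices. The signal $\zeta$ has order $\gamma^2/\sigma$ for small $\gamma$, and this square is the source of the fourth roots.

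\section{Conclusion and future work}
The gains from one and two graph convolutions on the $\XCSBM$ are already attained by a network of width one. The proof uses only that the neuron is nonnegative and sub-Gaussian, and that its two class means differ.

Like the original, our result gives sufficient conditions only, and says nothing about training. We have also not optimized the dependence on $\Gamma$ for two convolutions as $\Gamma\to0$. It would be interesting to know whether an equally short argument gives the further gains from many convolutions found in~\cite{WBF,CLQH}.

\appendix
\section{Proofs}\label{sec:proofs}
\subsection{Notation}
We write $g$ for a standard Gaussian variable and $Z'$ for an independent copy of a random variable $Z$. We say that $Z$ has \emph{scale} $\tau$ if $\E\cosh(\beta(Z-Z'))\le e^{\beta^2\tau^2}$ for all $\beta\in\R$. Since $\cosh x\le e^{x^2/2}$, every $\pm1$-valued variable has scale $\sqrt2$.

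\subsection{Elementary results}
We first record the two Chernoff bounds, and then the two properties of the neuron that we need.

\begin{fact}\label{fact:chernoff}
Let $t>0$.
\begin{enumerate}
\item[(a)] If $M$ is a sum of independent Bernoulli variables, then each of the bounds $M\ge\frac12\E M-t$ and $M\le2\E M+t$ fails with probability at most $e^{-t}$.
\item[(b)] If the $Z_j$ are independent with scale $\tau$ and $w$ is a fixed vector, then the bound $|\sum_jw_j(Z_j-\E Z_j)|\le2\tau\|w\|_2\sqrt t$ fails with probability at most $2e^{-t}$.
\end{enumerate}
\end{fact}
\begin{proof}
For (a), we have $\E e^{\beta M}\le\exp((e^\beta-1)\E M)$. Apply Markov's inequality with $\beta=\pm1$, using $e-1\le2$ and $1-e^{-1}\ge\frac12$. For (b), Jensen's inequality and symmetry give
\[
\E e^{\beta(Z_j-\E Z_j)}\le\E e^{\beta(Z_j-Z_j')}=\E\cosh(\beta(Z_j-Z_j'))\le e^{\beta^2\tau^2}.
\]
So the weighted sum $S$ has $\E e^{\beta S}\le e^{\beta^2\tau^2\|w\|_2^2}$. Apply Markov's inequality with $\beta=\pm\sqrt t/(\tau\|w\|_2)$.
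\end{proof}

\begin{lemma}[The neuron]\label{lem:neuron}
We have $\zeta=\Theta\big(\gamma^2/(\sigma+\gamma)\big)$, with absolute constants. Given the labels, each $u_i$ has scale $\sigma+\gamma$.
\end{lemma}
\begin{proof}
Condition on the labels. Then $u_i=[Y]_+$, where $Y=\veps_i(2\eta_i-1)m+\sigma g$ is symmetric, so $\E u_i=\frac12\E|Y|$. If $\veps_i=0$, then $\E|Y|=\E\,\sigma|g|$. If $\veps_i=1$, then $\E|Y|=\E\max\{m,\sigma|g|\}$, because $|x+m|+|x-m|=2\max\{m,|x|\}$. The two values of $\E u_i$ differ by $2\zeta$, so
\[
4\zeta=\E\big[m-\sigma|g|\big]_+=\int_0^m\Pr{\sigma|g|\le x}\,dx .
\]
The integrand is $\Theta(\min\{x/\sigma,1\})$, so $\zeta=\Theta(\min\{m^2/\sigma,m\})$, which is the first claim. For the second, $|[Y]_+-[Y']_+|\le|Y-Y'|$ gives
\[
\E\cosh(\beta(u_i-u_i'))\le\E\cosh(\beta(Y-Y'))=\big(\E e^{\beta Y}\big)^2\le\cosh^2(\beta m)\,e^{\beta^2\sigma^2}\le e^{\beta^2(\sigma+\gamma)^2}.\qedhere
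\]
\end{proof}

\subsection{Proof of Theorem 2}
\begin{proof}
Write $u-b\one=\zeta s+z$. We bound the rows of $\bP^k$, then the signal $\bP^ks$, then the noise $\bP^kz$. Each use of Fact~\ref{fact:chernoff} conditions only on the variables named there. We discard its failure event, and take a union bound at the end.

\medskip\noindent\emph{The rows.}
Given $s_i$, the pairs $(s_j,a_{ij})$ with $j\ne i$ are independent, and $a_{ij}\sim\mathrm{Ber}(\Delta/n)$. For $i\ne j$, given all the labels, the products $a_{il}a_{lj}$ with $l\notin\{i,j\}$ are independent Bernoulli variables with mean at most $(p+q)^2=4\Delta^2/n^2$. Hence Fact~\ref{fact:chernoff}(a) gives
\[
\deg(i)\ge\frac{\Delta-1}2-t\ge\frac\Delta4,\qquad |N_i\cap N_j|\le\frac{8\Delta^2}n+t+2\quad(i\ne j).
\]
So every entry of $\bP$, and therefore of $\bP^2$, is at most $4/\Delta$. Moreover, for $i\neq j$,
\[
(\bP^2)_{ij}\le\frac{16}{\Delta^2}|N_i\cap N_j|\le\frac{128}n+\frac{48t}{\Delta^2}.
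\]
Nonnegative numbers $w_j$ with sum at most one satisfy $\sum_jw_j^2\le\max_jw_j$. Apply this to a row of $\bP$, and to the off-diagonal part of a row of $\bP^2$, whose diagonal entry contributes at most $16/\Delta^2$ more. For both values of $k$ we obtain
\begin{equation}\label{eq:rows}
\sum_j\big((\bP^k)_{ij}\big)^2\le144\,v_k\qquad\text{for all }i.
\end{equation}

\medskip\noindent\emph{The signal.}
Let $r=\bP s-\lambda s$. Condition on $s_i$ and $N_i$. By the independence of the pairs $(s_j,a_{ij})$, the labels $s_j$ with $j\in N_i\setminus\{i\}$ are independent. By Bayes' rule each equals $s_i$ with probability $p/(p+q)$, so it has mean $\lambda s_i$. Fact~\ref{fact:chernoff}(b), with the self-loop counted separately, gives
\[
|r_i|=\frac1{\deg(i)}\Big|\sum_{j\in N_i}(s_j-\lambda s_i)\Big|\le2\sqrt{\frac{2t}{\deg(i)}}+\frac2{\deg(i)}\le5\sqrt{\frac t{\deg(i)}} .
\]
Thus $\|r\|_\infty\le10\sqrt{t/\Delta}$. Since $\bP^2s-\lambda^2s=\lambda r+\bP r$ and $\|\bP r\|_\infty\le\|r\|_\infty$, for both values of $k$ we have
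\begin{equation}\label{eq:signal}
\|\bP^ks-\lambda^ks\|_\infty\le20\sqrt{t/\Delta}.
\end{equation}

\medskip\noindent\emph{The noise.}
Condition on the labels and on $\bA$. The features are independent of $\bA$ given the labels, so the $z_j$ are independent and centred, and they have scale $\sigma+\gamma$ by Lemma~\ref{lem:neuron}. Apply Fact~\ref{fact:chernoff}(b) with each row of $\bP^k$ as $w$. Together with~\eqref{eq:rows}, this gives
\begin{equation}\label{eq:noise}
\|\bP^kz\|_\infty\le24(\sigma+\gamma)\sqrt{tv_k}.
\end{equation}

By~\eqref{eq:out} and the choice of $\xi$,
\[
\frac{s_if_i}R-\zeta\Gamma^k=\xi s_i\big(\zeta(\bP^ks-\lambda^ks)+\bP^kz\big)_i ,
\]
so~\eqref{eq:signal} and~\eqref{eq:noise} give the stated bound. The discarded events have total probability at most $\big(n+\binom n2+2n+2n\big)e^{-t}$. This is at most $2n^2e^{-t}$, because $n\ge\Delta\ge6$.
\end{proof}

\subsection{Proof of Theorem 1}
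\begin{proof}
Take the network~\eqref{eq:net} and $t=(c+2)\log n$, and put $n_1=\Delta$ and $n_2=n$. In both cases of the theorem, the hypotheses give, for large $n$,
\[
\Delta=\Omega(\log^2n),\qquad \Delta\ge6t,\qquad v_k=O(1/n_k),\qquad (1+\sigma/\gamma)^2=O(\sqrt{n_k}/\log n).
\]
Lemma~\ref{lem:neuron} gives $(\sigma+\gamma)/\zeta=O((1+\sigma/\gamma)^2)$. So both error terms in Theorem~\ref{thm:margin} are $O(\zeta\sqrt t/\log n)$. With probability at least $1-2n^{-c}$, every margin therefore lies in the interval
\[
I=R\zeta\Gamma^k\,[1-\delta,\,1+\delta],\qquad\text{where }\ \delta=O\Big(\Gamma^{-k}\sqrt{(c+2)/\log n}\Big).
\]
Since $\Gamma=\Omega(1)$, we have $\delta=O(\sqrt{c/\log n})$, and $\delta<1$ for large $n$. Hence all nodes are classified correctly.

The function $x\mapsto\log(1+e^{-x})$ is continuous, so the loss, an average of its values on $I$, equals $\log(1+e^{-x})$ for some $x\in I$. As $y/2\le\log(1+y)\le y$ on $[0,1]$, the loss is $C'e^{-x}$ with $C'\in[1/2,1]$. This is the claimed formula with $\kappa=\zeta$.

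If $\gamma=O(\sigma)$, then Lemma~\ref{lem:neuron} gives $\zeta\ge C\gamma^2/\sigma$ for a constant $C>0$. Multiply the last weight and bias by $C\gamma^2/(\sigma\zeta)\le1$. The network stays in $\mathcal C$, all margins are multiplied by this factor, and the same argument gives $\kappa=C\gamma^2/\sigma$.
\end{proof}

The formula for $\delta$ shows that perfect classification persists whenever $\Gamma^k\sqrt{\log n}\to\infty$. Also, if the constraint $\theta\in\mathcal C$ is dropped, the final rescaling gives $\kappa=C\gamma^2/\sigma$ for every $\gamma$.

\subsection{The two implicit conditions}\label{sec:needed}
This section is not used in the proofs above. It shows why Theorem~\ref{thm:main} is worded as it is. Both examples satisfy the density and distance assumptions of both parts of~\cite[Theorem~2]{BFJ}.

\begin{proposition}
Let $d=2$ and $\sigma=R=1$.
\begin{enumerate}
\item If $p=q=1/2$ and $\gamma=1$, then any classifier labels all nodes correctly with probability at most $e^{-\Omega(n)}$.
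\item If $p=3/4$, $q=1/4$ and $\gamma=n$, then with probability $1-o(1)$ every network in $\mathcal C$ has loss at least $e^{-n}/(2n)$. In particular, none has loss $\exp(-\Omega(\gamma^2/\sigma))$.
\end{enumerate}
\end{proposition}
\begin{proof}
In the first case the graph is independent of the labels and features, and the pairs $(s_i,\bX_i)$ are independent. The best probability of success is therefore $\alpha^n$, where $\alpha=\E\max_{y=\pm1}\Pr{s_1=y\mid\bX_1}$. Both class densities are positive everywhere, so $\alpha<1$.

In the second case, compare the network on the input $\bX$ with the same network on the zero input, where all nodes receive a common output $f_0$. No layer increases the largest Euclidean distance between corresponding rows, so $|f_i-f_0|\le\max_j\|\bX_j\|_2$ for all $i$. With probability $1-o(1)$, this maximum is at most $n$ and both classes are nonempty. Some node then has $s_if_0\le0$, and so has margin at most $n$. That node alone contributes at least $e^{-n}/(2n)$ to the loss.
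\end{proof}

\end{document}
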